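# Globally optimal high-order dynamic Bayesian networks from time courses with few state switches

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The GlobalMIT⁺ algorithm of Vinh et al. finds the best order-$d$ dynamic Bayesian network (DBN) with inter-slice arcs under the mutual information test (MIT) score. For $n$ genes, $k$ states and $N_e$ effective observations, its worst-case bound is $O((nd)^{\log_k N_e})$. Finer sampling raises both the base and the exponent.

**Results:** We refine this bound in terms of $R$, the largest number of state switches in any gene's profile. We assume boundedly many states, a fixed significance parameter $\alpha\ge 1/2$ and unit-cost score arithmetic, and a gene may be its own parent. An exact algorithm then replaces $d$ by $\min\{d,14R^2\}$ and the exponent by $\log_k L+O(1)$, where $L\le\min\{N_e,R\ln(eN_e)\}$. On a series of length $N$ it runs in time
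$$O(nN)+(2nR)^{O(\log R+\log\log n)}$$
for every order $d$. For $R=\Theta(N)$ we only recover the earlier bound. We show that reducing the earlier exponent by a constant factor would give an exponential speed-up for CNF satisfiability with polynomially many clauses. So would reducing the new exponent by a constant factor for all polylogarithmic $R$. Polynomial time for $R\le10$ would imply FPT = W[1].

**Conclusions:** In this model, once the data have been read, the cost of global optimization is bounded in terms of the numbers of genes and switches alone.

## Background

Regulators act on their targets after different delays, and high-order DBNs model this by letting each parent have its own lag. Dojer [2] observed that when acyclicity is automatic, each node's parents can be optimized separately. The search can stop once the penalty alone exceeds the best score found.

Vinh et al. [1] carried this method over to high-order networks under the MIT score of de Campos [3]. Their Theorem 2 bounds the running time by $O((nd)^{\log_k N_e})$. Its proof gives the exponent up to an additive constant and suppresses polynomial factors. They also proposed GlobalMIT*, which removes $d$ from the base by fixing one lag per pair of genes in advance, at the price of global optimality.

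For the BIC/MDL score, logarithmic limits on the number of parents and entropy-based pruning rules are known [4,5]. Koivisto [6] showed that parent selection under MDL and AIC is LOGSNP-hard. To our knowledge, no earlier exact algorithm removes the order from the base.

This matters when a smooth process is sampled finely or interpolated. Both $N_e$ and the order needed to cover a given delay then grow, although the discretized profiles need not switch more often. Under Assumptions 1–3 below, we make three contributions.

1. Some optimal parent set is connected to the target by a chain of coinciding switches. Searching only such sets replaces $d$ by $\min\{d,14R^2\}$ without losing optimality.
2. The search stops at $\log_k L+O(1)$ parents. This is a sharper analysis of the stopping rule of [1,2], and it uses the availability of a gene's own past as a parent.
3. Reductions from satisfiability and grid tiling limit further improvement.

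The first contribution rests on concavity of entropy, which Fayyad and Irani [7] used to place optimal cut points at class boundaries. Arkin et al. [8] similarly found the best single shift between two step functions among the coincidences of their breakpoints. Here many profiles are shifted jointly. Our reductions adapt covering constructions from [6,9,10].

## Methods

### Preliminaries

The data are profiles $x_j(1),\dots,x_j(N)$ for $j\in[n]$, where gene $j$ has $r_j$ states. The order satisfies $1\le d<N$. The *window* consists of the $N_e=N-d$ times $t$ with $d<t\le N$. A *candidate* is a pair $(j,\delta)\in[n]\times[d]$, and it *reads* $x_j(t-\delta)$ at time $t$.

The switch set of gene $j$ is
$$B_j=\{b\in[N-1]: x_j(b)\ne x_j(b+1)\}.$$
Let $R\ge1$ be an integer with $|B_j|\le R$ for all $j$. This is a parameter rather than a restriction, since $R=N-1$ is always valid. Put
$$R_e=\min\{R,N_e\},\qquad L=R_e\ln(eN_e/R_e).$$
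The function $x\ln(eN_e/x)$ increases on $(0,N_e]$, so $R_e\le L\le\min\{N_e,R\ln(eN_e)\}$. Inside $O(\cdot)$, every logarithm is taken to be at least 1.

**Assumption 1.** *(model)* All arcs join different time slices. Any set of candidates may be a parent set, including sets containing the target's own past.

**Assumption 2.** *(bounded parameters)* We have $2\le k\le r_j\le K$ for all $j$. Both $K$ and $\alpha\in[1/2,1)$ are constants. Write $\kappa=\lceil 1/(1-\alpha)\rceil$.

**Assumption 3.** *(cost)* Word operations, arithmetic on scores, logarithms, chi-square quantiles and comparisons have unit cost.

Assumption 1 is the model of [1], and the analysis there likewise ignores numerical precision. Unlike [1], we do not require all genes to have the same number of states.

### The MIT scoring metric

Fix a target $i$ and a parent set $S$. Let $N_{cy}$ count the window times at which $S$ reads the configuration $c$ and $x_i(t)=y$. Write $\mathbf N$ for this table and $N_c=\sum_yN_{cy}$. Define
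$$v(S)=F(\mathbf N)=2\sum_{c,y}N_{cy}\ln\frac{N_c}{N_{cy}}
=\inf_\theta\sum_{c,y}2N_{cy}\ln\frac1{\theta(y\mid c)},$$
where $\theta$ ranges over positive conditional distributions. Thus $v(S)$ is $2N_e$ times the empirical conditional entropy, called $v'_{MIT}$ in [1].

As an infimum of linear functions with nonnegative coefficients, $F$ is concave and nondecreasing in each entry. It vanishes exactly when $S$ determines the target on the window. We also use two direct consequences of the formula.

- **(V1)** If one configuration occurs at least $Z$ times with each of two target values, then $v(S)\ge4Z\ln2$.
- **(V2)** Suppose the target is 1 at one window time and 0 at all others. If $m$ window times have the same configuration as that time, including itself, then $2\ln m\le v(S)\le2\ln m+2$.

Let $\rho_1\ge\rho_2\ge\cdots$ be the state numbers of the members of $S$, and let $\chi_{\alpha,l}$ be the $\alpha$-quantile of the chi-square distribution with $l$ degrees of freedom. The penalty is
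$$u(S)=\sum_{h=1}^{|S|}\chi_{\alpha,l_h},\qquad l_h=(r_i-1)(\rho_h-1)\rho_1\cdots\rho_{h-1}.$$
The local MIT score is $v(\emptyset)-v(S)-u(S)$. A globally optimal network is therefore obtained by minimizing $s(S)=v(S)+u(S)$ separately for each target.

The penalty depends only on the state numbers. It strictly increases when a parent is added, because a positive term appears, no existing $l_h$ decreases, and $\chi_{\alpha,l}$ increases with $l$.

The chi-square median exceeds $l-2/3$ [11]. Together with Markov's inequality this gives $l/3\le\chi_{\alpha,l}\le\kappa l$. Hence, for $|S|\ge p$,
$$u(S)\ge u_p:=\sum_{h=1}^p\chi_{\alpha,(r_i-1)(k-1)k^{h-1}}\ge\tfrac13(r_i-1)(k^p-1).\tag{1}$$
If all genes have $k$ states, then
$$u(S)=u_{|S|}<\kappa k^{|S|+1}.\tag{2}$$

### Proposed approach

For the target $i$, put $B_0=\{d,N\}\cup\{b\in B_i:b>d\}$. This set marks the ends of the window and the target's switches inside it. The *alignment graph* has the candidates and a root $0$ as its vertices, with the following edges.

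- Distinct candidates $(j,\delta)$ and $(j',\delta')$ are adjacent if $B_j+\delta$ meets $B_{j'}+\delta'$.
- The root is adjacent to $(j,\delta)$ if $B_j+\delta$ meets $B_0$, or if $\delta\in\{1,d\}$.

Call $S$ *aligned* if $S\cup\{0\}$ induces a connected subgraph.

**Proposition 1.** *Let $T\subseteq S$ have no edge to $(S\setminus T)\cup\{0\}$. Let $\mathbf N^+$ and $\mathbf N^-$ be the tables obtained by adding $1$ and $-1$, respectively, to every lag in $T$. Then $\mathbf N^++\mathbf N^-=2\mathbf N$.*

*Proof.* No member of $T$ has lag $1$ or $d$, so the new lags are admissible. Extend each profile to $\mathbb Z$ by repeating its first and last values. This creates no switches.

Fix $c$ and $y$. Let $f(t)$ indicate that the members of $T$ read their part of $c$ at time $t$. Let $g(t)$ indicate that $t$ is in the window, $x_i(t)=y$, and the members of $S\setminus T$ read their part of $c$. Then
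$$N_{cy}=\sum_tf(t)g(t),\qquad N^\pm_{cy}=\sum_tf(t\mp1)g(t).$$
Since $g$ has finite support, summation by parts gives
$$N^+_{cy}+N^-_{cy}-2N_{cy}=-\sum_t\big(f(t+1)-f(t)\big)\big(g(t+1)-g(t)\big).$$
The first factor is nonzero only if $t\in B_j+\delta$ for some $(j,\delta)\in T$. The second is nonzero only if $t\in B_0$, or $t\in B_{j'}+\delta'$ for some $(j',\delta')\in S\setminus T$. A nonzero product would give an excluded edge, so every term vanishes. ∎

**Proposition 2.** *For every $p$, the minimum of $s$ over sets of size at most $p$ is attained by an aligned set.*

*Proof.* Among the minimizers choose $S$ with the largest sum of lags, and suppose it is not aligned. Let $T$ be a component of the graph induced on $S\cup\{0\}$ that does not contain the root. Shift its lags by $\pm1$ and delete any repeated candidates, obtaining sets $S^\pm$ of size at most $p$.

Deleting a repetition does not affect conditional entropy, so $v(S^\pm)=F(\mathbf N^\pm)$. Proposition 1 and concavity give
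$$v(S^+)+v(S^-)\le2v(S).$$
Also $u(S^\pm)\le u(S)$, with strict inequality if a repetition was deleted. Hence $s(S^+)+s(S^-)\le2s(S)$.

By minimality, $s(S^+)=s(S^-)=s(S)$, and all these inequalities are equalities. In particular, no repetition was deleted from $S^+$. It is therefore a minimizer with a larger sum of lags, a contradiction. ∎

**Algorithm 1** AlignedMIT, for one target

```
Pa := ∅;  C_0 := {∅}
for p = 1 to nd
    if u_p ≥ s(Pa) then return Pa
    C_p := { S ∪ {z} : S ∈ C_{p−1}, z a candidate not in S,
                       z adjacent to the root or to a member of S }
    for each S ∈ C_p:  if s(S) < s(Pa) then Pa := S
return Pa
```

**Theorem 1.** *Under Assumptions 1 and 2, AlignedMIT applied to every gene returns a globally MIT-optimal DBN of order $d$. If all genes have $k$ states, every set that it scores is also scored by GlobalMIT⁺ run with the score $s$.*

*Proof.* Removing a non-root leaf of a spanning tree from a nonempty aligned set leaves an aligned set. By induction, $C_p$ consists of all aligned sets of size $p$. By Proposition 2, after round $p$ the incumbent is optimal among all sets of size at most $p$.

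If the stopping test succeeds at the start of round $p$, then (1) shows that no set of size at least $p$ beats the incumbent. This proves optimality.

When all genes have $k$ states, the two algorithms have the same incumbent score after each round and use the same stopping test. They therefore execute the same rounds. ∎

### Complexity analysis

We bound the number of sets in a round, and then the number of rounds.

**Proposition 3.** *For every $p\ge1$, $|C_p|\le(n\min\{d,14R^2\})^p$.*

*Proof.* The bound $(nd)^p$ is immediate.

A neighbouring candidate of $(j,\delta)$ is determined by a gene $j'$ and a pair in $B_j\times B_{j'}$. Thus a candidate has degree at most $nR^2+1$. Similarly, the root has degree at most $n(R(R+2)+2)$. All degrees are at most $\Delta=5nR^2$.

We now use the standard count of connected subgraphs (see [12]). Fix an order on each neighbour list. Explore an aligned set of size $p$ by breadth-first search, discovering $w_0=0,w_1,\dots,w_p$. For each new vertex, record the pair $(h,q)$ if it was discovered as the $q$-th neighbour of $w_h$.

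This gives $p$ distinct pairs in $\{0,\dots,p-1\}\times[\Delta]$. Read in lexicographic order, they reconstruct $w_1,\dots,w_p$. Therefore
$$|C_p|\le\binom{p\Delta}{p}\le(e\Delta)^p\le(14nR^2)^p.\qquad∎$$

**Proposition 4.** *AlignedMIT scores no set with more than*
$$P=\lfloor\log_k(6L+3\kappa K)\rfloor=\log_kL+O(1)$$
*members.*

*Proof.* Since $P\ge1$, we need only consider rounds $p\ge2$. The set $S_1=\{(i,1)\}$ is aligned and is scored in round 1.

Let $R_i\le R_e$ count the window times with $x_i(t)\ne x_i(t-1)$, and put $\pi=R_i/N_e$. Apply Fano's inequality [13] to the empirical distribution, and bound the binary entropy by $\pi\ln(e/\pi)$. This gives
$$v(S_1)\le2R_i\ln\frac{eN_e}{R_i}+2R_i\ln(r_i-1)\le2L\big(1+\ln(r_i-1)\big)\le2L(r_i-1).$$
If $R_i=0$, then $v(S_1)=0$ and the final bound also holds. Moreover, $u(S_1)\le\kappa(r_i-1)^2$.

Round $p\ge2$ is executed only if $u_p<s(S_1)$. By (1), this requires $k^p-1<6L+3\kappa(r_i-1)$, and so $p\le P$. ∎

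**Theorem 2.** *Under Assumptions 1–3, AlignedMIT finds a globally optimal DBN of order $d$ in time*
$$O(nN)+(nRP)^{O(1)}\big(n\min\{d,14R^2\}\big)^{P},\qquad P=\log_kL+O(1).\tag{3}$$

*Proof.* Compute all switch sets and the states between switches in time $O(nN)$. By Propositions 3 and 4, at most $(P+1)(n\min\{d,14R^2\})^P$ sets are scored for each of the $n$ targets.

For a set of size $p$, the shifted switches and $B_0$ cut the window into $O((p+1)R)$ intervals on which everything is constant. Grouping these intervals by joint state gives the nonzero entries of $\mathbf N$, and hence the score, in time polynomial in $p$ and $R$.

Each set has at most $(p+1)\Delta$ extensions, which can be generated from the switch sets. Duplicates are removed with a balanced search tree. The work per set is therefore $(nRP)^{O(1)}$. ∎

Since $L\le N_e$, Theorem 2 contains the bound of [1], up to the same polynomial factors and additive constant. It also gives a bound in which the series length appears only linearly.

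**Corollary 1.** *Under Assumptions 1–3, for every order $d$, the running time is*
$$O(nN)+(2nR)^{O(\log R+\log\log n)}.$$

*Proof.* Put $w=4nR$. The second term of (3) is $w^{O(P)}$, and $P=O(\log R+\log\log N)$.

If $\ln N\le(\ln w)^3$, then $P=O(\log R+\log\log n)$. Otherwise $\ln R\le\ln w<(\ln N)^{1/3}$. The second term is then $\exp(O((\ln N)^{2/3}))=O(N)$. ∎

For bounded $R$ the time is $O(nN)+n^{O(\log\log n)}$.

Interpolation gives another application. A cubic spline through $N_0$ measurements crosses each discretization threshold $O(N_0)$ times. Thus $R=O(N_0)$ at any resolution, and upsampling affects only the linear term of Corollary 1.

### Variants of the model

*No self-regulation.* Shifting lags does not change the genes in a set, so Proposition 2 survives any restriction on the admissible regulators. If a gene may not be its own parent, use $v(\emptyset)\le2N_e(r_i-1)$ in the proof of Proposition 4. Then (3) holds with $L$ replaced by $N_e$. For fixed $n$ and $R$, this is still polynomial in $N$ and $d$.

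*Several series.* Concatenate $\mu$ series, omit the first $d$ times of each from the window, and count switches in the concatenation. Put all $2\mu$ window ends into $B_0$. The proofs are unchanged, with $\Delta=n(R^2+2\mu R+2)$.

*The MDL score.* For $N_e\ge2$, the penalty $(r_i-1)\rho_1\cdots\rho_{|S|}\ln N_e$ also depends only on state numbers and is strictly increasing. Proposition 2 therefore applies. With $u_p=(r_i-1)k^p\ln N_e$, the proof of Proposition 4 gives $k^p\le K+2L/\ln N_e=O(R)$. The time is then $O(nN)+(2nR)^{O(\log R)}$, which is polynomial for bounded $R$. Theorem 3 shows that MIT is unlikely to share this property.

## Results and discussion

Our evaluation is mathematical, and no experiments are reported. In this section $k$ and $\alpha$ are fixed and all genes have $k$ states, so (2) applies. The constructed profiles use only the states 0 and 1.

### Small networks with long lags

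The first construction shows that a better analysis of GlobalMIT⁺ would not give Corollary 1. It also shows that Proposition 4 is sharp up to an additive constant when $R=2$.

**Proposition 5.** *There are arbitrarily long data sets with $R=2$ and $n=O(\log\log N)$ on which every optimal network has a gene with at least $\log_k\ln N-O(1)$ parents. On these data GlobalMIT⁺ scores $N^{\Omega(\log\log N)}$ sets, while AlignedMIT takes time $O(nN)$.*

*Proof.* For large $d$, let $p$ be the largest integer with $\kappa k^{p+1}\le2\ln(d-1)-2$. Put $\ell=d^2$ and $N=p\ell+d+1$, so that $p=\log_k\ln N-O(1)$.

For $g\in[p]$, let gene $g$ equal 1 exactly on $((g-1)\ell,g\ell]$. Add a target that equals 1 only at time $N$. Every candidate reads 0 at that time.

The set $\{(g,1):g\in[p]\}$ reads only zeros at exactly $d$ window times. By (V2) and (2), its score is at most
$$2\ln d+2+u_p<2\ln(\ell-d).$$
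A set containing no lag of gene $g$ reads only zeros throughout $((g-1)\ell+d,g\ell]$. By (V2), its score is at least $2\ln(\ell-d)$. Every optimal set therefore has at least $p$ members.

GlobalMIT⁺ must execute round $p$, which scores $\binom{(p+1)d}{p}\ge d^p=N^{\Omega(\log\log N)}$ sets. The bound for AlignedMIT follows from Corollary 1. ∎

### Large networks with few switches

The exponent in Corollary 1 grows slowly with $n$ even for bounded $R$. Some growth is unavoidable unless FPT = W[1].

**Theorem 3.** *If optimal networks can be found in polynomial time for $d=1$ and $R\le10$, then FPT = W[1].*

*Proof.* In *Grid Tiling with $\le$*, we are given sets $T_{ab}\subseteq[Q]^2$ for $a,b\in[q]$. We must choose $(\xi_{ab},\eta_{ab})\in T_{ab}$ so that $\xi_{ab}\le\xi_{a+1,b}$ and $\eta_{ab}\le\eta_{a,b+1}$ wherever these are defined. The problem is W[1]-hard with parameter $q$ [14, Theorem 14.30]. Put $p=q^2$.

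Form a list of items. It has one private item for each position $(a,b)$, and a track of $Q$ consecutive items for each inequality.

Create one gene for each position and each pair in its set. The gene *covers* the private item of its position. On the track of an inequality $\zeta\le\zeta'$, it covers the items above $\zeta$ if it supplies the left side. It covers the items up to $\zeta'$ if it supplies the right side.

A collection of at most $p$ genes covers all items exactly when it takes one gene per position and solves the instance. Each gene covers at most five intervals of the list.

Expand each item into $Z=2^{\kappa k^{p+1}}$ consecutive times, and append two further times. Each gene is 1 at the times of the items it covers and 0 elsewhere. Add a target that is 1 only at the final time $N$. Then $R\le10$, and with $d=1$ every candidate reads 0 at time $N$.

A cover has $v=0$. Any other set has $v>2\ln Z>u_p$ by (V2) and (2). If the instance is solvable, the optimal score is at most $u_p$, so every optimal set is a cover of size at most $p$. Inspecting an optimal set therefore decides the instance. The data have size $f(q)Q^{O(1)}$ for a computable function $f$. ∎

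### Limits on the exponent

Recent preprints [15,16] refute the exponential time hypothesis and its strong form, so we rely on neither. We reduce instead from CNF formulas of unbounded clause width. To our knowledge, no fixed exponential saving is known that covers every polynomial number of clauses; see the discussion in [17].

**Theorem 4.** *Let $0<\varepsilon<1$. Suppose optimal networks can be found within any one of the following bounds, up to a factor polynomial in $nN$:*

- *(a) $n^{(1-\varepsilon)\log_kN_e}$, for $d=1$;*
- *(b) $d^{(1-\varepsilon)\log_kN_e}$, for $n\le\log_kN$;*
- *(c) $n^{(1-\varepsilon)\log_kL}$, for $d=1$ and $R\le(\ln N)^C$, for each fixed $C$;*
- *(d) $(nR)^{(1-\varepsilon)\log_kL}$, for all $d$.*

*Then, for every $c$, satisfiability of CNF formulas with $\nu$ variables and at most $\nu^c$ clauses can be decided in time $O(2^{(1-\varepsilon/2)\nu})$ in the same model of computation.*

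*Proof.* Let the formula have $D\le\nu^c$ clauses. Take positive integers $p,a,d$ with $ad=2^{\lceil\nu/p\rceil}$, to be chosen below.

*Construction.* Split the variables into $p$ groups of size at most $\lceil\nu/p\rceil$. Give each group $a$ genes. Label their $ad$ candidates by assignments to that group, using every assignment at least once. Add a clock gene $H$ and a target $Y$, so that $n=pa+2$.

The series consists of blocks with positions $0,\dots,d$. The last position is the *probe*. All probes lie in the window, and at a probe every candidate reads from the same block. The clock is *on* in a block if $H=1$ at position $d-1$.

Put $Z=\kappa k^{p+2}$, which exceeds $u_{p+1}$ by (2). Use the following blocks in order, with all unspecified values equal to 0.

1. There are $Z$ *anchor* blocks. The clock is on and $Y=1$ at the probe.
2. There are $Z$ *silent* blocks, which are identically zero.
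3. For each group there are $Z$ blocks. The clock is on and the genes of that group equal 1 throughout.
4. For each clause there is one block. The clock is on, and a group gene $j$ equals 1 at position $d-\delta$ exactly when the label of $(j,\delta)$ satisfies the clause.

This gives
$$N=(d+1)\big((p+2)Z+D\big),$$
and we may take
$$R=2(p+1)Z+(d+1)D.$$
Further silent blocks can be appended without adding switches or affecting the argument below.

*Correctness.* If $S$ omits $(H,1)$, it reads the same configuration at anchor and silent probes. If $S$ has no candidate from some group, it reads the same configuration at anchor probes and at that group's probes. In both cases (V1) gives $v(S)\ge4Z\ln2>u_{p+1}$.

Suppose the formula is satisfiable. Choose $(H,1)$ and one candidate per group, with labels forming a satisfying assignment. Then $Y=1$ exactly when $(H,1)$ reads 1 and all the other chosen candidates read 0. This set has $v=0$ and score $u_{p+1}$.

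Every optimal set therefore has at most $p+1$ members and contains $(H,1)$ and a candidate from each group. Its size is exactly $p+1$, so it also has $v=0$. It distinguishes each clause probe from the anchor probes, which means that its labels satisfy every clause. We can thus decide satisfiability by testing the labels of the returned parents of $Y$.

*Parameters.* For (a) and (b), let $p=\lceil\nu^{2/3}\rceil$. Take $d=1$ for (a). Take $a=1$ for (b), in which case $n=p+2\le\log_kN$. In both cases
$$\log_kN_e\le(1+o(1))p,\qquad \log_2(nd)\le\nu/p+O(\log p).$$
The assumed bound is at most $2^{(1-\varepsilon+o(1))\nu}$.

For (c), fix $A\ge\max\{c,2/\varepsilon\}$, and let $p=\lceil A\log_k\nu\rceil$ and $d=1$. Append silent blocks until $N=2^{\lceil\sqrt\nu\rceil}$. For large $\nu$,
$$R=\nu^{A+o(1)}\le(\ln N)^{2A+1},\qquad L\le\nu^{A+1}.$$
Hence $\log_kL\le(1+1/A)p$, while $\log_2n\le\nu/p+O(\log p)$. The base-2 logarithm of the assumed bound is at most $((1-\varepsilon)(1+\varepsilon/2)+o(1))\nu$. This is below $(1-\varepsilon/2)\nu$ by $\Omega(\nu)$.

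For (d), let $p=\lceil\sqrt{\nu/\log_2k}\rceil$ and $a=1$. Then $d\le2k^p$, and both $nR$ and $L$ are at most $k^p\nu^{O(1)}$. The assumed bound is at most
$$k^{(1-\varepsilon)(p+O(\log\nu))^2}=2^{(1-\varepsilon+o(1))\nu}.$$

In every case $nN=2^{o(\nu)}$, so the construction and the polynomial factors cost $2^{o(\nu)}$. ∎

Barring such a satisfiability algorithm, parts (a) and (b) show that the exponent of [1] cannot be reduced by a constant factor on unrestricted data, either for $n$ or for $d$. Part (c) gives the same conclusion for the new exponent on profiles with polylogarithmically many switches. Part (d) shows that a bound independent of $d$ must pay for the switches in its base.

## Conclusion

Under Assumptions 1–3, a globally MIT-optimal DBN of any order can be found in time $O(nN)+(2nR)^{O(\log R+\log\log n)}$. The search keeps the optimality guarantee of GlobalMIT⁺ and, when all genes have the same number of states, never scores more sets. With only two switches per gene, it can take linear time where GlobalMIT⁺ takes superpolynomial time.

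We do not improve the worst case for profiles that switch at a constant fraction of the time points, and Theorem 4 explains the obstacle. The gain in the base is also asymptotic: for the small orders used in the experiments of [1], $14R^2$ exceeds $d$. It remains open whether the base $O(nR^2)$ in Theorem 2 can be lowered to $(nR)^{1+o(1)}$, the limit indicated by Theorem 4(d).

## References

1. Vinh NX, Chetty M, Coppel R, Wangikar PP: Gene regulatory network modeling via global optimization of high-order dynamic Bayesian network. *BMC Bioinformatics* 2012, 13:131.
2. Dojer N: Learning Bayesian networks does not have to be NP-hard. *MFCS* 2006.
3. de Campos LM: A scoring function for learning Bayesian networks based on mutual information and conditional independence tests. *J Mach Learn Res* 2006, 7:2149–2187.
4. de Campos CP, Ji Q: Efficient structure learning of Bayesian networks using constraints. *J Mach Learn Res* 2011, 12:663–689.
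5. de Campos CP, Scanagatta M, Corani G, Zaffalon M: Entropy-based pruning for learning Bayesian networks using BIC. *Artif Intell* 2018, 260:42–50.
6. Koivisto M: Parent assignment is hard for the MDL, AIC, and NML costs. *COLT* 2006.
7. Fayyad UM, Irani KB: On the handling of continuous-valued attributes in decision tree generation. *Mach Learn* 1992, 8:87–102.
8. Arkin EM, Chew LP, Huttenlocher DP, Kedem K, Mitchell JSB: An efficiently computable metric for comparing polygonal shapes. *IEEE Trans Pattern Anal Mach Intell* 1991, 13:209–216.
9. Pătraşcu M, Williams R: On the possibility of faster SAT algorithms. *SODA* 2010.
10. Fellows MR, Hermelin D, Rosamond F, Vialette S: On the parameterized complexity of multiple-interval graph problems. *Theor Comput Sci* 2009, 410:53–61.
11. Chen J, Rubin H: Bounds for the difference between median and mean of gamma and Poisson distributions. *Stat Probab Lett* 1986, 4:281–283.
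12. Borgs C, Chayes J, Kahn J, Lovász L: Left and right convergence of graphs with bounded degree. *Random Struct Algorithms* 2013, 42:1–28.
13. Cover TM, Thomas JA: *Elements of Information Theory*, 2nd edition. Wiley; 2006.
14. Cygan M, Fomin FV, Kowalik Ł, Lokshtanov D, Marx D, Pilipczuk M, Pilipczuk M, Saurabh S: *Parameterized Algorithms*. Springer; 2015.
15. OpenAI: The exponential time hypothesis is false. Preprint, October 2026.
16. Claude (Anthropic): A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, October 2026.
17. Chen L, Mao Y, Zhang G: Refuting the Set Cover Conjecture via decision sparsification. arXiv:2612.05587, 2026.
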